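# Gaussian Efron–Stein Inequalities for Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares a centered, square-integrable, Hermitian matrix-valued function of independent random variables with a conditionally Gaussian matrix built from its Efron–Stein differences. Its trace moments of every real order $q\ge2$, and its trace exponential, are dominated by those of an absolute multiple of the Gaussian matrix. These results contain the matrix Efron–Stein inequalities of Paulin, Mackey and Tropp up to numerical constants, and they gain a factor of order $\sqrt q$ when the differences are sufficiently noncommutative. The proofs use convex duality to replace one variable at a time.

## 1. Introduction

A random matrix assembled from many independent inputs tends to lie near its mean, and matrix concentration inequalities quantify this tendency [24]. When the dependence on the inputs is nonlinear, the standard tool is the matrix Efron–Stein inequality of Paulin, Mackey and Tropp [17]. For a centered Hermitian $d\times d$ matrix $X$ with variance proxy $V$, and for each integer $p\ge1$, it reads
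$$
(\mathbb E\operatorname{tr}X^{2p})^{1/(2p)}\le\sqrt{2(2p-1)}\,(\mathbb E\operatorname{tr}V^{p})^{1/(2p)}.\tag{1.1}
$$

To bound the spectral norm one takes $p\approx\log d$, so (1.1) always charges a factor $\sqrt{\log d}$. Diagonal matrices require this factor, while Wigner matrices do not, and $V$ cannot tell the two apart. For Gaussian matrices, much finer estimates are now available [2, 3, 5]. They use the full covariance of the entries.

We show that such estimates apply to general functions of independent variables. The differences that define $V$ also define a random covariance. Let $G$ be a conditionally Gaussian matrix with that covariance. Assuming only that $\mathbb E\|X\|^2<\infty$, Theorems 4.1 and 4.3 give
$$
(\mathbb E\operatorname{tr}|X|^{q})^{1/q}\le23\,(\mathbb E\operatorname{tr}|G|^{q})^{1/q}\quad(q\ge2),
\qquad
\mathbb E\operatorname{tr}e^{X}\le\mathbb E\operatorname{tr}e^{16G}.
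$$
Applying the matrix Khintchine inequality to $G$ returns (1.1) with a larger numerical constant. Applying a finer Gaussian bound moves the factor $\sqrt p$ onto a parameter that is never larger than $\|V\|^{1/2}$ and is often far smaller (Corollary 5.1).

We illustrate the gain with a bounded differences inequality whose variance term carries no logarithm (Corollary 5.2). We also find the correct order of the fluctuations in a nonlinear random graph model (Theorem 7.1).

**Remark 1.1 (Prior Work).** Huang and Tropp [13] extended (1.1) to real $p\ge3/2$ with the same constant. Their work and the related papers [1, 12, 16] treat many other measures, but they still describe fluctuations through a variance matrix analogous to $V$. Bounds that use the full covariance are known for independent sums [9, 25], for polynomials of fixed degree [4], and for certain matrices whose entries are causal functionals [6].

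The model for our theorems is the Maurey–Pisier inequality [19, Thm. 2.2], which gives such a comparison for Lipschitz functions of *Gaussian* inputs. For inputs that are uniform signs, Ivanisvili, van Handel and Volberg [14, Prop. 4.2] proved a comparison in every Banach space of finite cotype. For trace moments of order $q$, their constant is of order $q$. Finally, if the random covariance is dominated by one fixed covariance, then a comparison with the fixed Gaussian matrix follows from the majorizing measure theorem [22]. Our results allow arbitrary independent inputs and a covariance that varies with them.

### 1.1. Technical Approach

As in [14], we interpolate between $X$ and its mean by partial resampling, and we argue by duality. The derivative of the interpolation is compared with $G$ one coordinate at a time, in the manner of Lindeberg.

For one coordinate, duality asks us to convert a positive-semidefinite test matrix into one that correlates with the Gaussian variables and has no larger trace moment. The main idea is to replace the *square root* of the test matrix by a Gaussian matrix and then to square the result. This step is related to the noncommutative rotation of Ben Efraim and Lust-Piquard [7]. It misses a positive quadratic term, which we recover by shifting the mean of one Gaussian variable. The last short stretch of the interpolation is handled by the argument of [13, 17].

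## 2. Notation and Background from Matrix Analysis

The symbols $\mathbb M^d$ and $\mathbb H^d$ denote the complex and the Hermitian $d\times d$ matrices, and $\preccurlyeq$ is the semidefinite order. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$. Scalar functions, including $a_+=\max\{a,0\}$, act on Hermitian matrices through the spectral theorem. For a random matrix $Y$, set
$$
\|Y\|_{L_q}:=(\mathbb E\operatorname{tr}|Y|^q)^{1/q}.
$$
The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

We use the following standard facts [11, 18].

- The map $A\mapsto\operatorname{tr}f(A)$ inherits monotonicity and convexity from $f$. If $f$ is continuously differentiable, its derivative in the direction $B$ is $\operatorname{tr}[Bf'(A)]$.
- *Operator Jensen inequality.* A random Hermitian matrix satisfies $(\mathbb EY)^2\preccurlyeq\mathbb EY^2$.
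- *Löwner–Heinz inequality.* If $0\preccurlyeq A\preccurlyeq B$ and $0<\alpha\le1$, then $A^\alpha\preccurlyeq B^\alpha$.
- *Klein's inequality.* If $\sum_kf_k(a)g_k(b)\ge0$ for all eigenvalues $a$ of $A$ and $b$ of $B$, then $\sum_k\operatorname{tr}[f_k(A)g_k(B)]\ge0$.

Throughout, $q\ge2$ is real and $s:=q/(q-1)\in(1,2]$. Note that $s/q=s-1$. Young's trace inequality gives
$$
\tfrac1q\operatorname{tr}M_+^q=\max_{R\succcurlyeq0}\ \operatorname{tr}\big[RM-\tfrac1sR^s\big]\qquad\text{for }M\in\mathbb H^d,\tag{2.1}
$$
and the maximum is attained at $R=M_+^{q-1}$.

## 3. Moments of a Gaussian Matrix

This section records the known Gaussian estimates that we will combine with the main theorems. Let $\Gamma=\sum_i\gamma_iA_i$ be a finite sum, where $A_i\in\mathbb H^d$ and the $\gamma_i$ are independent standard normal variables. The matrix Khintchine inequality [10] states that
$$
\mathbb E\operatorname{tr}\Gamma^{2p}\le(2p-1)!!\,\operatorname{tr}(\mathbb E\Gamma^2)^p\qquad\text{for integers }p\ge1.\tag{3.1}
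$$

Finer bounds involve the parameters
$$
\sigma^2:=\|\mathbb E\Gamma^2\|,\qquad
v^2:=\max_{M\in\mathbb M^d,\ \|M\|_{\mathrm F}=1}\mathbb E|\operatorname{tr}[M\Gamma]|^2,\qquad
\kappa^2:=\max_{\sum_i\|u_i\|^2=1}\ \sum_{i,j}\langle A_ju_i,A_iu_j\rangle,
$$
where $u_i\in\mathbb C^d$. The parameter $v$ comes from [2]. The parameter $\kappa$ comes from Bandeira, Kunisky, Nizić-Nikolac, Pesenti and Wang, who show [3, Prop. 1.3] that
$$
\kappa\le\min\{\sigma,v\}.\tag{3.2}
$$
The next bound follows from their argument [3, Sec. 2], which we repeat in the form we need.

**Proposition 3.1 (Refined Khintchine Inequality).** *For each integer $p\ge1$,*
$$
\mathbb E\,\overline{\operatorname{tr}}\,\Gamma^{2p}\le4^p\big(\sigma^2+(p-1)\kappa^2\big)^p.
$$

*Proof.* Give the $\mathbb C^d$-valued polynomials in $(\gamma_i)$ the Gaussian $L_2$ norm. Multiplication by $\Gamma$ equals $\mathcal L+\mathcal L^*$, where $\mathcal L=\sum_iA_i(\gamma_i-\partial_i)$ and $\mathcal L^*=\sum_iA_i\partial_i$.

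If $u$ has degree at most $p-1$, then $\sum_i\|\partial_iu\|^2\le(p-1)\|u\|^2$. Gaussian integration by parts gives
$$
\|\mathcal Lu\|^2=\sum_i\|A_iu\|^2+\sum_{i,j}\langle A_j\partial_iu,A_i\partial_ju\rangle\le\big(\sigma^2+(p-1)\kappa^2\big)\|u\|^2.
$$
Since $\mathcal L^*$ does not raise degrees, duality gives the same bound for $\|\mathcal L^*u\|^2$. Apply $\Gamma$ to a constant basis vector $p$ times, and average over the basis. ∎

## 4. Gaussian Efron–Stein Inequalities

### 4.1. Setup

Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates, each with values in a Polish space. Let $H$ be a measurable function into $\mathbb H^d$ with $\mathbb E\|H(Z)\|^2<\infty$. Obtain $Z^{(j)}$ from $Z$ by replacing $Z_j$ with an independent copy, and define
$$
X:=H(Z)-\mathbb EH(Z),\qquad\Delta_j:=H(Z)-H(Z^{(j)}),\qquad V:=\frac12\sum_{j=1}^n\mathbb E[\Delta_j^2\mid Z].
$$
The matrix $V$ is the variance proxy of [17].

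The *Gaussian proxy* is a random matrix $G\in\mathbb H^d$ that, conditional on $Z$, is centered Gaussian with
$$
\mathbb E\big[(\operatorname{tr}[MG])^2\mid Z\big]=\frac12\sum_{j=1}^n\mathbb E\big[(\operatorname{tr}[M\Delta_j])^2\mid Z\big]\qquad\text{for all }M\in\mathbb H^d.\tag{4.1}
$$
By polarization, the same identity holds for every quadratic function of the matrix. In particular, $\mathbb E[G^2\mid Z]=V$.

Given $Z$, the square root of the covariance (4.1) expresses $G$ as a Gaussian series. We write $v(Z)$ and $\kappa(Z)$ for the parameters of this series.

### 4.2. The Polynomial Inequality

**Theorem 4.1 (Polynomial Gaussian Efron–Stein).** *In the setting of Section 4.1, for every real $q\ge2$,*
$$
\|X\|_{L_q}\le23\,\|G\|_{L_q}.
$$

The proof is completed in Section 10. To compare the theorem with (1.1), apply Jensen's inequality and (3.1) conditionally on $Z$:
$$
\|V\|_{L_p}^{1/2}\le\|G\|_{L_{2p}}\le\sqrt{2p-1}\,\|V\|_{L_p}^{1/2}.\tag{4.2}
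$$
The lower bound holds for real $p\ge1$, and the upper bound holds for integers. Thus Theorem 4.1 is never worse than (1.1) by more than a numerical factor.

It can be better by a factor of order $\sqrt p$. A symmetric matrix of independent signs has $V=d\,\mathrm I$ and $v^2=2$. By Proposition 3.1, the *lower* bound in (4.2) then has the correct order for all $p\le d$.

**Remark 4.2 (Sharpness).** Fix any Gaussian series $\Gamma=\sum_i\gamma_iA_i$. With independent uniform signs $\varepsilon_{il}$, put $X_N=N^{-1/2}\sum_i\sum_{l\le N}\varepsilon_{il}A_i$. The Gaussian proxy of $X_N$ has the law of $\Gamma$, and $\|X_N\|_{L_q}\to\|\Gamma\|_{L_q}$ by the central limit theorem. So, for every prescribed deterministic covariance and every $q\geq 2$, Theorem 4.1 is optimal up to the factor 23.

### 4.3. The Exponential Inequality

**Theorem 4.3 (Exponential Gaussian Efron–Stein).** *In the setting of Section 4.1, for every fixed $A\in\mathbb H^d$ and every $\theta\in\mathbb R$,*
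$$
\mathbb E\operatorname{tr}e^{A+\theta X}\le\mathbb E\operatorname{tr}e^{A+16\theta G}.
$$

This proof is also completed in Section 10. Take $A=0$, sum (3.1) over $p$, and use Jensen's inequality to get
$$
\log\mathbb E\,\overline{\operatorname{tr}}\,e^{\theta X}\le\log\mathbb E\,\overline{\operatorname{tr}}\,e^{128\theta^2V}\le\frac{128\theta^2}{\eta}\log\mathbb E\,\overline{\operatorname{tr}}\,e^{\eta V}\qquad\text{when }0<128\theta^2\le\eta.
$$
Up to constants, this is the exponential Efron–Stein inequality of [17].

### 4.4. Rectangular Matrices

The dilation $B\mapsto\left[\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\right]$ is real-linear, and it doubles $\operatorname{tr}|B|^q$. Hence Theorem 4.1 holds for rectangular matrices with the same constant, when (4.1) is imposed on all real-linear functionals.

## 5. Example: Noncommuting Differences

Our first consequence has the form of (1.1), but the order $p$ no longer multiplies the variance proxy.

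**Corollary 5.1.** *In the setting of Section 4.1, for each integer $p\ge1$,*
$$
\big(\mathbb E\,\overline{\operatorname{tr}}\,X^{2p}\big)^{1/(2p)}\le46\,\Big(\mathbb E\big(\|V\|+(p-1)\kappa(Z)^2\big)^p\Big)^{1/(2p)}.
$$

*Proof.* Combine Theorem 4.1 with Proposition 3.1, applied conditionally on $Z$. ∎

**Corollary 5.2 (Bounded Differences).** *In the setting of Section 4.1, suppose that, almost surely, $\|V\|\le a^2$ and*
$$
\frac12\sum_j\mathbb E\big[|\operatorname{tr}[M\Delta_j]|^2\mid Z\big]\le b^2\|M\|_{\mathrm F}^2\qquad\text{for all }M\in\mathbb M^d.\tag{5.1}
$$
*Then, for all $t>0$,*
$$
\mathbb P\big\{\|X\|>76\sqrt{a^2+b^2t}\big\}\le d\,e^{-t},
\qquad\text{and}\qquad
\mathbb E\|X\|\le76\sqrt{a^2+b^2\log d}.
$$
*Condition (5.1) may be weakened to $\kappa(Z)\le b$.*

*Proof.* Condition (5.1) says that $v(Z)\le b$, so $\kappa(Z)\le b$ by (3.2). Corollary 5.1 gives
$$
\mathbb E\|X\|^{2p}\le d\cdot46^{2p}\big(a^2+(p-1)b^2\big)^p.
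$$
Note that $46\sqrt e<76$. For the tail bound, use Markov's inequality with $p=\lceil t\rceil$. For the expectation, take $p=\lfloor\log d\rfloor+1$. ∎

Under the same hypotheses, (1.1) gives a bound of order $a\sqrt{\log d}$. The exponential inequality lets us import any other estimate for the Gaussian matrix.

**Corollary 5.3 (Maximum Eigenvalue).** *In the setting of Section 4.1, fix $A\in\mathbb H^d$ and $\sigma_*>0$. Suppose that, almost surely, $\mathbb E[\lambda_{\max}(A+16G)\mid Z]\le m$ and $\mathbb E[(u^*Gu)^2\mid Z]\le\sigma_*^2$ for all unit vectors $u$. Then, for $t\ge0$,*
$$
\mathbb P\{\lambda_{\max}(A+X)\ge m+16\sigma_*t\}\le d\,e^{-t^2/2}.
$$

*Proof.* Given $Z$, the quantity $\lambda_{\max}(A+16G)$ is a $16\sigma_*$-Lipschitz function of a standard Gaussian vector. Theorem 4.3 and Gaussian concentration [8, Thm. 5.5] give
$$
\mathbb E\operatorname{tr}e^{\theta(A+X)}\le d\exp\big(\theta m+(16\sigma_*\theta)^2/2\big)\qquad\text{for }\theta\ge0.
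$$
Apply Markov's inequality with $\theta=t/(16\sigma_*)$. ∎

## 6. Example: Sparse Differences

Suppose that resampling one input changes only a few entries, whose positions may depend on $Z$ in any way. We then obtain a bound of the type that Bandeira and van Handel [5] proved for independent entries.

**Corollary 6.1.** *In the setting of Section 4.1, let $k_j$ be the random number of nonzero entries of $\Delta_j$, and define*
$$
w_{ab}:=\frac12\sum_j\mathbb E\big[k_j\,|(\Delta_j)_{ab}|^2\mid Z\big].
$$
*For each integer $p\ge1$,*
$$
\big(\mathbb E\,\overline{\operatorname{tr}}\,X^{2p}\big)^{1/(2p)}\le46\,\Big(\mathbb E\Big(\max_a\sum_bw_{ab}+(p-1)\max_{a,b}w_{ab}\Big)^p\Big)^{1/(2p)}.
$$

*Proof.* The Cauchy–Schwarz inequality gives
$$
\|\Delta_ju\|^2\le k_j\sum_{a,b}|(\Delta_j)_{ab}|^2|u_b|^2,
\qquad
|\operatorname{tr}[M\Delta_j]|^2\le k_j\sum_{a,b}|(\Delta_j)_{ab}|^2|M_{ba}|^2.
$$
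Since $w_{ab}=w_{ba}$, it follows that $\|V\|\le\max_a\sum_bw_{ab}$ and $v(Z)^2\le\max_{a,b}w_{ab}$. Now use (3.2) and Corollary 5.1. ∎

## 7. Application: Graphs Weighted by Triangle Counts

Let $(Z_{ab})$ be the adjacency matrix of an Erdős–Rényi graph on $d\ge3$ vertices with edge probability $r$. For $a\ne b$, let $N_{ab}=\sum_cZ_{ac}Z_{cb}$ count the common neighbors of $a$ and $b$. Given any function $\varphi:\{0,1,2,\dots\}\to[0,1]$, define
$$
H_{ab}:=Z_{ab}\,\varphi(N_{ab})\quad(a\ne b),\qquad H_{aa}:=0.
$$

**Theorem 7.1.** *If $r\le d^{-1/2}$, then $\big(\mathbb E\|H-\mathbb EH\|^2\big)^{1/2}\lesssim\sqrt{dr}+(\log d)^{3/2}$.*

For instance, take $r=d^{-1/2}$ and let $\varphi$ be the indicator of $\{0\}$. Then $H$ is the adjacency matrix of the edges that lie in no triangle, and its entries are polynomials of degree $2d-3$ in the inputs. The theorem gives the bound $Cd^{1/4}$.

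This order is optimal, because $\mathbb E\,\overline{\operatorname{tr}}X^2=(d-1)\operatorname{Var}H_{12}\gtrsim\sqrt d$. In contrast, the right-hand side of (1.1) is at least of order $d^{1/4}\sqrt{\log d}$ for every $p$. Indeed, the scalar Efron–Stein inequality gives $\mathbb E\operatorname{tr}V\ge\mathbb E\operatorname{tr}X^2$.

The next two subsections prove the theorem.

### 7.1. A Bound for the Entrywise Proxies

Given $Z$, resampling the pair $\{a,b\}$ changes $Z_{ab}$ with probability at most $Y_{ab}:=Z_{ab}+r$. This can affect $H$ only on the pair itself and on the edges that join $a$ or $b$ to a common neighbor. So at most $2(1+2N_{ab})$ entries change. Consequently, $w_{aa}=0$ and, for $a\ne b$,
$$
w_{ab}\le S_{ab}:=Y_{ab}(1+2N_{ab})+Z_{ab}\sum_{c\ne a,b}\big[Y_{ac}Z_{bc}(1+2N_{ac})+Y_{bc}Z_{ac}(1+2N_{bc})\big].
$$

### 7.2. Moments of the Proxies

Set $p=\lceil\log d\rceil$. We use the conditioning argument of [15]. Let $\mathbb E_T$ denote expectation when the edges in a set $T$ are forced to be present. If $F$ is a polynomial in $Z$ with nonnegative coefficients and degree at most five, then
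$$
(\mathbb EF^p)^{1/p}\le\max_{|T|\le5p}\mathbb E_TF.\tag{7.1}
$$
To see this, expand $F^i$ into monomials $Z_T=\prod_{e\in T}Z_e$, use $\mathbb E[Z_TF]=\mathbb E[Z_T]\,\mathbb E_TF$, and induct on $i$.

Fix $T$ with $|T|\le5p$, and let $U$ be the set of its endpoints. Put $Q_{ab}=\mathbb E_TZ_{ab}$ and $M_{ab}=\mathbb E_TN_{ab}=\sum_cQ_{ac}Q_{cb}$. For $a\neq b$, we have $\mathbb E_TY_{ab}\le2Q_{ab}$ and
$$
M_{ab}\le dr^2+10pr+5p\,\mathbf 1\{a,b\in U\}\lesssim1+p\,\mathbf 1\{a,b\in U\}.
$$
Apart from the term $Z_{ab}Z_{bc}\le1$, the sum $N_{ac}$ is independent of the three pairs in $\{a,b,c\}$. The same applies to $N_{bc}$. Therefore,
$$
\mathbb E_TS_{ab}\lesssim Q_{ab}(1+M_{ab})+\sum_{c\ne a,b}Q_{ab}Q_{ac}Q_{bc}\big(1+p\,\mathbf 1\{c\in U\}\big).
$$
It follows that $\mathbb E_TS_{ab}\lesssim p^2$ and
$$
\sum_{b\ne a}\mathbb E_TS_{ab}\lesssim\sum_{c\ne a}Q_{ac}\big(1+p^2\,\mathbf 1\{c\in U\}\big)\lesssim dr+p^3.
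$$

Apply (7.1) to each $S_{ab}$ and to each row sum. A maximum of at most $d^2$ variables increases a bound on the $p$th moment norm by a factor of at most $d^{2/p}\le e^2$. Corollary 6.1 now gives $(\mathbb E\|X\|^{2p})^{1/(2p)}\lesssim(dr+p^3)^{1/2}$, which proves Theorem 7.1. ∎

## 8. A Comparison for One Variable

We turn to the proofs of the main theorems. This section contains the central step.

### 8.1. Setup and Statement

Let $\mu$ be a probability measure with full support on a finite set $\Omega$, and write $\mu(h)$ for the mean of a function $h$. Fix a real orthonormal basis $(e_k)$ of the mean-zero functions in $L_2(\mu)$. Let $x\sim\mu$ and the standard normal variables $g,\gamma_1,\gamma_2,\dots$ be independent.

For $h:\Omega\to\mathbb M^d$ and $\delta\in[0,1]$, define
$$
Dh:=h-\mu(h),\qquad P_\delta h:=\mu(h)+\delta Dh,
$$
$$
W_\mu h:=\sum_k\gamma_k\,\mu(e_kh),\qquad\mathcal Gh:=\frac{g\,Dh+W_\mu h}{\sqrt2}.
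$$
Functions on $\Omega$ are evaluated at $x$ and regarded as random matrices. Parseval's identity shows that
$$
\mathbb E\,\beta(W_\mu h,W_\mu h')=\mu\big(\beta(Dh,Dh')\big)\qquad\text{for every real-bilinear map }\beta.\tag{8.1}
$$
The operator $P_\delta$ is self-adjoint on $L_2(\mu)$. Moreover, $(P_\delta h)(x)=\nu_x(h)$, where $\nu_x$ is the mixture of the point mass at $x$, with weight $\delta$, and $\mu$, with weight $1-\delta$. The average of $\nu_x$ over $x$ is $\mu$.

Put $\lambda:=3^{-1/q}$ and $t:=\sqrt\delta$. For $0<\delta<1$, define
$$
\omega_1:=\frac{4\sqrt2}{\lambda(1+t)\sqrt{1-t^2}},\qquad
\omega_2:=\frac{3\sqrt2\,(1+2t+2t^2)}{t(1+t)^2},\qquad
\omega(\delta):=\omega_1+\omega_2.
$$

**Proposition 8.1 (One-Variable Comparison).** *For $1/q\le\delta<1$ and all $f,h:\Omega\to\mathbb H^d$,*
$$
\mathbb E\operatorname{tr}\big(P_\delta f+\omega(\delta)^{-1}Dh\big)_+^q\le\mathbb E\operatorname{tr}(f+\mathcal Gh)_+^q.
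$$

The proof occupies the rest of the section.

### 8.2. Three Matrix Inequalities

We need three estimates, whose proofs are in the appendices. In the last two, $\nu$ is a probability measure on a finite set.

**Lemma 8.2 (Perturbation).** *If $0\preccurlyeq U\preccurlyeq\tau$ and $u\ge-1$, then*
$$
\operatorname{tr}(\tau+uU)^s\le\operatorname{tr}\tau^s+\big((1+u)^s-1\big)\operatorname{tr}[U\tau^{s-1}].
$$

**Lemma 8.3 (Convexity Gap).** *Let $\psi$ take positive-semidefinite values. Put $\tau=\nu(\psi^2)$ and $U=\nu(\psi^2)-\nu(\psi)^2$. Then $0\preccurlyeq U\preccurlyeq\tau$ and*
$$
(s-1)\operatorname{tr}[U\tau^{s-1}]\le\nu(\operatorname{tr}\psi^{2s})-\operatorname{tr}\tau^s.
$$

**Lemma 8.4 (Gaussian Contraction).** *For every function $\psi$ with values in $\mathbb M^d$,*
$$
\mathbb E\operatorname{tr}\big|\nu(\psi)+\lambda W_\nu\psi\big|^{2s}\le\nu\big(\operatorname{tr}|\psi|^{2s}\big).
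$$

### 8.3. Admissible Test Matrices

Fix $f$, $h$ and $\delta$. Let $\rho:=(P_\delta f+\omega(\delta)^{-1}Dh)_+^{q-1}$ be the maximizer in (2.1), and define
$$
\psi:=\rho^{1/2},\qquad\xi:=D\psi,\qquad\tau_\delta:=P_\delta\rho.
$$
Expanding $\rho=(\mu(\psi)+\xi)^2$ gives $\mathbb E\operatorname{tr}[\rho\,Dh]=I_1+I_2$, where
$$
I_1:=\mathbb E\operatorname{tr}\big[(\mu(\psi)\xi+\xi\mu(\psi))\,Dh\big],\qquad I_2:=\mathbb E\operatorname{tr}[\xi^2\,Dh].
$$

Under $\nu_x$, the function $\psi$ has mean $\mu(\psi)+\delta\xi(x)$, second moment $\tau_\delta(x)$, and variance
$$
U(x)=(1-\delta)\big(\mu(\xi^2)+\delta\,\xi(x)^2\big).
$$
Lemma 8.3, applied to each $\nu_x$, gives
$$
\delta(1-\delta)\xi^2\preccurlyeq U\preccurlyeq\tau_\delta
\qquad\text{and}\qquad
(s-1)\,\mathbb E\operatorname{tr}[U\tau_\delta^{s-1}]\le\mathcal H(\delta),\tag{8.2}
$$
where $\mathcal H(\delta):=\mathbb E\operatorname{tr}\rho^s-\mathbb E\operatorname{tr}\tau_\delta^s$. With $\rho$ held fixed, these relations are valid for every value of the parameter in $(0,1)$.

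Call a random positive-semidefinite matrix $R$ *admissible* if
$$
\mathbb E[R\mid x]=\tau_\delta(x)\qquad\text{and}\qquad\mathbb E\operatorname{tr}R^s\le\mathbb E\operatorname{tr}\rho^s.
$$
Admissible matrices form a convex set. We construct two of them and then take a mixture.

### 8.4. A Test Matrix from a Gaussian Square Root

Define
$$
\Psi:=\mu(\psi)+\delta\xi+\lambda\sqrt{1-\delta}\,\big(W_\mu\psi+\sqrt\delta\,g\,\xi\big),
\qquad
R_1:=\tau_\delta+\tfrac14\big(\Psi^2-\mathbb E[\Psi^2\mid x]\big).
$$
For a real-linear functional $l$, the variance of $l(\psi)$ under $\nu_x$ is $(1-\delta)\big(\mu(l(\xi)^2)+\delta\,l(\xi(x))^2\big)$. So, by (8.1), the conditional law of $\Psi$ given $x$ is the law of $\nu_x(\psi)+\lambda W_{\nu_x}\psi$. Lemma 8.4 yields
$$
\mathbb E\operatorname{tr}(\Psi^2)^s\le\mathbb E\operatorname{tr}\rho^s.
$$

We also have $\mathbb E[\Psi^2\mid x]=\tau_\delta-(1-\lambda^2)U$. Hence
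$$
R_1=\tfrac14\Psi^2+\tfrac34(\tau_\delta+uU)\succcurlyeq0,\qquad\text{where }u:=\frac{1-\lambda^2}3\le\frac{2\log3}{3q}\le\frac3{4q}.
$$
Taylor's theorem and the identity $s/q=s-1$ give
$$
(1+u)^s-1\le su+\tfrac12s(s-1)u^2\le(s-1)\big(\tfrac34+\tfrac9{64}\big)\le s-1.
$$
Lemma 8.2 and (8.2) then show that $\mathbb E\operatorname{tr}(\tau_\delta+uU)^s\le\mathbb E\operatorname{tr}\rho^s$. By convexity, $R_1$ is admissible.

Only the part of $\Psi^2$ that is linear in the Gaussian variables correlates with $\mathcal Gh$. That part is $\lambda\sqrt{1-\delta}$ times the anticommutator of $\mu(\psi)+\delta\xi$ with $W_\mu\psi+\sqrt\delta\,g\,\xi$. By (8.1) and $\mu(\xi)=0$, pairing the anticommutator with $W_\mu h$ gives $I_1$. Pairing it with $g\,Dh$ gives $\sqrt\delta\,(I_1+2\delta I_2)$. Therefore,
$$
\mathbb E\operatorname{tr}[R_1\,\mathcal Gh]=\frac{\lambda\sqrt{1-t^2}}{4\sqrt2}\big((1+t)I_1+2t^3I_2\big)=\frac1{\omega_1}\Big(I_1+\frac{2t^3}{1+t}I_2\Big).\tag{8.3}
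$$

### 8.5. A Test Matrix from a Gaussian Shift

The second construction supplies the missing multiple of $I_2$. Define
$$
m:=\frac1{3\sqrt\delta},\qquad\ell:=e^{mg-m^2/2},\qquad R_2:=\tau_\delta+(\ell-1)\,\delta(1-\delta)\,\xi^2.
$$
Then $R_2\succcurlyeq0$ by (8.2), and $\mathbb E[R_2\mid x]=\tau_\delta$.

Put $a:=(s-1)/(9\delta)$. The assumption $\delta\ge1/q$ gives $a\le s/9\le2/9$, so
$$
\mathbb E\ell^s-1=e^{s(s-1)m^2/2}-1\le e^a-1\le\frac a{1-a/2}\le\frac{s-1}{8\delta}.
$$
Apply Lemma 8.2 to the matrix $\delta(1-\delta)\xi^2$ with $u=\ell-1$ to obtain
$$
\mathbb E\operatorname{tr}R_2^s-\mathbb E\operatorname{tr}\tau_\delta^s\le\frac{(s-1)(1-\delta)}8\,\mathbb E\operatorname{tr}[\xi^2\tau_\delta^{s-1}].\tag{8.4}
$$

We claim that the right-hand side is at most $\mathcal H(\delta)$. For $\delta\ge1/2$, this follows directly from (8.2). For $\delta<1/2$, observe that $\tau_\delta\preccurlyeq\mu(\rho)+\rho=2\tau_{1/2}$. The Löwner–Heinz inequality gives $\tau_\delta^{s-1}\preccurlyeq2\tau_{1/2}^{s-1}$. Using (8.2) at the parameter $1/2$, we bound the right-hand side of (8.4) by
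$$
\frac{s-1}4\,\mathbb E\operatorname{tr}[\xi^2\tau_{1/2}^{s-1}]\le\mathcal H(1/2)\le\mathcal H(\delta).
$$
The last step is Jensen's inequality, since $\tau_\delta=P_{2\delta}\tau_{1/2}$. Thus $R_2$ is admissible.

Because $\mathbb E[g\ell]=m$ and $(1-t)(1+2t+2t^2)=1+t-2t^3$, we have
$$
\mathbb E\operatorname{tr}[R_2\,\mathcal Gh]=\frac{t(1-t^2)}{3\sqrt2}\,I_2=\frac1{\omega_2}\Big(1-\frac{2t^3}{1+t}\Big)I_2.\tag{8.5}
$$

### 8.6. Proof of Proposition 8.1

The mixture $R:=(\omega_1R_1+\omega_2R_2)/\omega(\delta)$ is admissible. By (8.3) and (8.5),
$$
\mathbb E\operatorname{tr}[R\,\mathcal Gh]=\omega(\delta)^{-1}(I_1+I_2)=\omega(\delta)^{-1}\,\mathbb E\operatorname{tr}[\rho\,Dh].
$$
Since $P_\delta$ is self-adjoint, $\mathbb E\operatorname{tr}[Rf]=\mathbb E\operatorname{tr}[\rho\,P_\delta f]$. Two applications of (2.1) now give
$$
\begin{aligned}
\tfrac1q\mathbb E\operatorname{tr}(f+\mathcal Gh)_+^q
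&\ge\mathbb E\operatorname{tr}\big[R(f+\mathcal Gh)-\tfrac1sR^s\big]\\
&\ge\mathbb E\operatorname{tr}\big[\rho\,(P_\delta f+\omega(\delta)^{-1}Dh)-\tfrac1s\rho^s\big]\\
&=\tfrac1q\mathbb E\operatorname{tr}\big(P_\delta f+\omega(\delta)^{-1}Dh\big)_+^q.\qquad∎
\end{aligned}
$$

## 9. Passing to Many Variables

In this section, each $Z_j$ takes finitely many values, and we regard $X$ as a function of $Z$. Let $\mathbb E_j$ integrate out coordinate $j$. Let $D_j$, $P_{\delta,j}$ and $\mathcal G_j$ be the operators of Section 8.1 acting on that coordinate, with independent Gaussian variables for different $j$. Operators attached to different coordinates commute.

For a real-linear functional $l$, identity (8.1) gives
$$
\mathbb E[l(\mathcal G_jX)^2\mid Z]=\tfrac12\big(l(D_jX)^2+\mathbb E_j\,l(D_jX)^2\big)=\tfrac12\mathbb E[l(\Delta_j)^2\mid Z].
$$
We may therefore realize the Gaussian proxy as
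$$
G=\sum_j\mathcal G_jX=\frac1{\sqrt2}\sum_j\Big(g_j\,D_jX+\sum_k\gamma_{jk}\,\mathbb E_j[e_{jk}X]\Big).\tag{9.1}
$$

Define the interpolation $X_\delta:=P_{\delta,1}\cdots P_{\delta,n}X$. It is a polynomial in $\delta$, with $X_0=0$ and $X_1=X$.

**Proposition 9.1.** *Assume that $Z$ takes finitely many values. For all $A\in\mathbb H^d$ and $K\ge K_q:=6.46\cdot3^{1/q}+9.46$,*
$$
\mathbb E\operatorname{tr}(A+X-X_{1/q})_+^q\le\mathbb E\operatorname{tr}(A+KG)_+^q.
$$

*Proof.* Fix $\delta\in[1/q,1)$. For $0\le k\le n$, put $h_k:=P_{\delta,1}\cdots P_{\delta,k}X$ and
$$
Y_k:=A+\omega(\delta)^{-1}\,\partial_\delta h_k+\sum_{j>k}\mathcal G_jh_k.
$$
Thus $Y_0=A+G$ and $Y_n=A+\omega(\delta)^{-1}\partial_\delta X_\delta$.

For $k\ge1$, set $f:=Y_{k-1}-\mathcal G_kh_{k-1}$. The product rule gives $\partial_\delta h_k=P_{\delta,k}\,\partial_\delta h_{k-1}+D_kh_{k-1}$, so
$$
Y_{k-1}=f+\mathcal G_kh_{k-1}\qquad\text{and}\qquad Y_k=P_{\delta,k}f+\omega(\delta)^{-1}D_kh_{k-1}.
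$$
Neither $f$ nor $h_{k-1}$ involves the Gaussian variables of coordinate $k$. Condition on everything except those variables and $Z_k$. Proposition 8.1 then gives $\mathbb E\operatorname{tr}(Y_k)_+^q\le\mathbb E\operatorname{tr}(Y_{k-1})_+^q$. Chaining these bounds,
$$
\mathbb E\operatorname{tr}\big(A+\omega(\delta)^{-1}\partial_\delta X_\delta\big)_+^q\le\mathbb E\operatorname{tr}(A+G)_+^q.
$$

Let $L:=\int_{1/q}^1\omega(\delta)\,d\delta$. Average the last display against the probability density $\omega/L$, and apply Jensen's inequality:
$$
\mathbb E\operatorname{tr}\big(A+L^{-1}(X-X_{1/q})\big)_+^q\le\mathbb E\operatorname{tr}(A+G)_+^q.
$$
Replacing $X$ by $LX$ proves the claim for $K=L$. The right-hand side of the claim is even and convex in $K$, so every $K\ge L$ also works.

Finally, the substitution $\delta=t^2$ gives
$$
\begin{aligned}
L&\le\frac{8\sqrt2}\lambda\int_0^1\frac{t\,dt}{(1+t)\sqrt{1-t^2}}+6\sqrt2\int_0^1\Big(1+\frac{t^2}{(1+t)^2}\Big)dt\\
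&=8\sqrt2\Big(\frac\pi2-1\Big)3^{1/q}+6\sqrt2\Big(\frac52-2\log2\Big)\le K_q.\qquad∎
\end{aligned}
$$

## 10. Proofs of the Gaussian Efron–Stein Inequalities

### 10.1. The End of the Interpolation

It remains to control $X_{1/q}$. At this point the variance proxy has shrunk by a factor of $q$, so the semigroup argument of [13] suffices.

**Lemma 10.1.** *If $Z$ takes finitely many values, then $\|X_\delta\|_{L_q}^2\le4(q-1)\,\delta\,\|V\|_{L_{q/2}}$ for $0\le\delta\le1$.*

*Proof.* Write $V=\sum_jV_j$, where $V_j=\frac12\mathbb E[\Delta_j^2\mid Z]$. Define $V^\delta=\sum_jV_j^\delta$ in the same way from $X_\delta$. The operator $P_{\delta,j}$ multiplies differences in coordinate $j$ by $\delta$. The operator Jensen inequality and the relation $\delta V_j\preccurlyeq P_{\delta,j}V_j$ therefore give
$$
V_j^\delta\preccurlyeq\delta^2\Big(\prod_{i\ne j}P_{\delta,i}\Big)V_j\preccurlyeq\delta\Big(\prod_iP_{\delta,i}\Big)V_j.
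$$
Sum over $j$, and use monotonicity and convexity of the trace function, to get $\|V^\delta\|_{L_{q/2}}\le\delta\|V\|_{L_{q/2}}$.

Let $\phi(a)=|a|^{q-2}a$. The mean value theorem and Klein's inequality show that, for $A,B\in\mathbb H^d$,
$$
\operatorname{tr}[(A-B)(\phi(A)-\phi(B))]\le(q-1)\operatorname{tr}\big[(A-B)^2(|A|^{q-2}+|B|^{q-2})\big].
$$
Put $F(\delta)=\mathbb E\operatorname{tr}|X_\delta|^q$ and $X_\delta^{(j)}=X_\delta(Z^{(j)})$. We have $\delta\,\partial_\delta X_\delta=\sum_jD_jX_\delta$, and each pair $(Z,Z^{(j)})$ is exchangeable. Hence
$$
\begin{aligned}
\delta F'(\delta)&=\frac q2\sum_j\mathbb E\operatorname{tr}\big[(X_\delta-X_\delta^{(j)})(\phi(X_\delta)-\phi(X_\delta^{(j)}))\big]\\
&\le2q(q-1)\,\mathbb E\operatorname{tr}\big[V^\delta|X_\delta|^{q-2}\big]\\
&\le2q(q-1)\,\delta\,\|V\|_{L_{q/2}}\,F(\delta)^{1-2/q},
\end{aligned}
$$
where the last step is Hölder's inequality. For $\varepsilon>0$, the derivative of $(F+\varepsilon)^{2/q}$ is thus at most $4(q-1)\|V\|_{L_{q/2}}$. Integrate, use $F(0)=0$, and let $\varepsilon\downarrow0$. ∎

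### 10.2. The Polynomial Inequality: Finite Case

Since $q\ge2$, we have $K_q\le21$. Apply Proposition 9.1 with $A=0$ to $X$ and to $-X$, and add the results. This gives
$$
\|X-X_{1/q}\|_{L_q}\le21\,\|G\|_{L_q}.
$$
Lemma 10.1 and the lower bound in (4.2) give
$$
\|X_{1/q}\|_{L_q}\le2\,\|V\|_{L_{q/2}}^{1/2}\le2\,\|G\|_{L_q}.
$$
The triangle inequality proves Theorem 4.1 when $Z$ takes finitely many values.

### 10.3. The Exponential Inequality: Finite Case

By scaling $X$, we may assume that $\theta=1$. For large $q$, we have $K_q\le16$. Apply Proposition 9.1 with $q\mathrm I+A$ in place of $A$, and divide by $q^q$. Since $(1+a/q)_+^q\le e^a$,
$$
\mathbb E\operatorname{tr}\Big(\mathrm I+\frac{A+X-X_{1/q}}q\Big)_+^q\le\mathbb E\operatorname{tr}e^{A+16G}.
$$
As $q\to\infty$, we have $X_{1/q}\to0$. The left-hand side is a finite sum, so it converges to $\mathbb E\operatorname{tr}e^{A+X}$. This proves Theorem 4.3 in the finite case.

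### 10.4. The General Case

For each $j$, choose finite $\sigma$-fields $\mathcal F_{j,1}\subset\mathcal F_{j,2}\subset\cdots$ that together generate $\sigma(Z_j)$. Choose a real orthonormal basis $(e_{jk})_k$ of the square-integrable, mean-zero functions of $Z_j$ with the following property. For each $m$, its first $N_{jm}$ members span the mean-zero $\mathcal F_{j,m}$-measurable functions.

Since $\mathbb E\|X\|^2<\infty$, the series (9.1) converges in $L_2$. By Parseval's identity, it still realizes the Gaussian proxy.

Let $\mathcal F_m$ be generated by $\mathcal F_{1,m},\dots,\mathcal F_{n,m}$, and put $X^{[m]}=\mathbb E[X\mid\mathcal F_m]$. This is a centered function of independent variables with finitely many values.

Conditioning on $\mathcal F_m$ commutes with each $\mathbb E_j$, and it commutes with multiplication by $e_{jk}$ for $k\le N_{jm}$. Hence the proxy (9.1) of $X^{[m]}$ is
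$$
G^{[m]}=\mathbb E\big[G\mid\mathcal F_m,\ (g_j)_j,\ (\gamma_{jk})_{j,\,k\le N_{jm}}\big].
$$
By Jensen's inequality, the finite-case bounds for $X^{[m]}$ remain true with $G$ in place of $G^{[m]}$. The martingale convergence theorem gives $X^{[m]}\to X$ almost surely. Fatou's lemma completes the proofs of Theorems 4.1 and 4.3. ∎

## 11. Complements

### 11.1. General Convex Functions

The comparison does not extend to all convex functions of a matrix. Talagrand [23, Sec. 6] constructed a function of $n$ uniform signs with values in $\ell_\infty^{2^n}$; see also [14, Prop. 4.4]. Viewed as a centered diagonal matrix, it satisfies
$$
\mathbb E\|X\|\gtrsim\log n\cdot\mathbb E\Big\|\sum_j\varepsilon_jD_jX\Big\|
$$
for large $n$, where the $\varepsilon_j$ are new independent signs.

In this example, $G$ has the law of $\sum_jg_jD_jX$. Gaussian averages of $n$ terms exceed sign averages by a factor of at most $C\sqrt{\log n}$. Therefore $\mathbb E\|X\|/\mathbb E\|G\|$ is unbounded.

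### 11.2. Constants and Open Questions

The constants 23 and 16 have not been optimized. For small $p$, and for commuting differences, the numerical constant in (1.1) is better than the one that follows from Theorem 4.1. We do not know the best constants in Theorems 4.1 and 4.3. We also do not know whether Theorem 4.1 holds for $1\le q<2$.

## Appendix A. Two Trace Inequalities

*Proof of Lemma 8.2.* For $y\ge-1$, the derivative of $y\mapsto\operatorname{tr}(\tau+yU)^s$ is $s\operatorname{tr}[U(\tau+yU)^{s-1}]$.

If $y\ge0$, then $\tau+yU\preccurlyeq(1+y)\tau$. By the Löwner–Heinz inequality, the derivative is at most $s(1+y)^{s-1}\operatorname{tr}[U\tau^{s-1}]$. If $-1\le y\le0$, both inequalities are reversed. Integrating from $0$ to $u$ gives the claim for either sign of $u$. ∎

*Proof of Lemma 8.3.* The relations $0\preccurlyeq U\preccurlyeq\tau$ follow from the operator Jensen inequality and $\nu(\psi)^2\succcurlyeq0$. For $a,b\ge0$, we claim that
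$$
(s-1)(a-b)^2\,b^{2s-2}\le a^{2s}-b^{2s}-s\,b^{2s-2}(a^2-b^2).
$$
This is clear when $b=0$. Otherwise, we may assume that $b=1$. The right-hand side minus the left-hand side is then $a\,[a^{2s-1}-1-(2s-1)(a-1)]$, which is nonnegative by Bernoulli's inequality.

Apply Klein's inequality to the matrices $\psi$ and $\tau^{1/2}$:
$$
(s-1)\operatorname{tr}\big[(\psi-\tau^{1/2})^2\tau^{s-1}\big]\le\operatorname{tr}\psi^{2s}-\operatorname{tr}\tau^s-s\operatorname{tr}\big[\tau^{s-1}(\psi^2-\tau)\big].
$$
Integrate against $\nu$. The last term vanishes. On the left-hand side, use
$$
\nu\big((\psi-\tau^{1/2})^2\big)=U+(\nu(\psi)-\tau^{1/2})^2\succcurlyeq U.\qquad∎
$$

## Appendix B. The Gaussian Contraction

The proof of Lemma 8.4 interpolates between second and fourth moments. The fourth-moment calculation is a matrix version of the classical proof of $(2,4)$-hypercontractivity.

*Proof of Lemma 8.4.* For $z\in\mathbb C$, define the complex-linear map $T_z\psi:=\nu(\psi)+zW_\nu\psi$. Write $A=\nu(\psi)$ and $W=W_\nu\psi=\sum_k\gamma_kB_k$. Put $C_1=\sum_kB_k^*B_k$ and $C_2=\sum_kB_kB_k^*$. Parseval's identity gives
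$$
\nu(\psi^*\psi)=A^*A+C_1,\qquad\nu(\psi\psi^*)=AA^*+C_2.
$$
In particular, $T_z$ is an $L_2$ contraction when $|z|\le1$.

For the fourth moment, we use the bound
$$
|\operatorname{tr}(M^*N)^2|\le\tfrac12\big(\|M^*N\|_{\mathrm F}^2+\|NM^*\|_{\mathrm F}^2\big).\tag{B.1}
$$
It holds because $\operatorname{tr}(M^*N)^2=\operatorname{tr}(NM^*)^2$ and $|\operatorname{tr}Y^2|\le\|Y\|_{\mathrm F}^2$.

Expand $\mathbb E\operatorname{tr}|A+zW|^4$. The terms of odd degree in $W$ vanish. With $Q:=\operatorname{tr}[A^*AC_1+AA^*C_2]$, the terms of degree two contribute
$$
2|z|^2Q+2\operatorname{Re}\Big(z^2\sum_k\operatorname{tr}(A^*B_k)^2\Big)\le3|z|^2Q,
$$
by (B.1). Wick's formula and (B.1) give
$$
\mathbb E\operatorname{tr}|W|^4=\operatorname{tr}C_1^2+\operatorname{tr}C_2^2+\sum_{k,l}\operatorname{tr}(B_k^*B_l)^2\le\tfrac32\big(\operatorname{tr}C_1^2+\operatorname{tr}C_2^2\big).
$$
When $|z|^2\le1/3$, we conclude that
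$$
\begin{aligned}
\mathbb E\operatorname{tr}|T_z\psi|^4&\le\operatorname{tr}|A|^4+Q+\tfrac16\big(\operatorname{tr}C_1^2+\operatorname{tr}C_2^2\big)\\
&\le\tfrac12\operatorname{tr}(A^*A+C_1)^2+\tfrac12\operatorname{tr}(AA^*+C_2)^2\le\nu(\operatorname{tr}|\psi|^4).
\end{aligned}
$$
The last step is Jensen's inequality.

The family $\zeta\mapsto T_{3^{-\zeta/2}}$ is bounded and analytic on the strip $0\le\operatorname{Re}\zeta\le1$. It consists of $L_2$ contractions on the left edge and $L_4$ contractions on the right edge. The spaces of random matrices with the norms $\|\cdot\|_{L_r}$ form an isometric complex interpolation scale [20]. Stein's interpolation theorem [21] therefore shows that, for $0\le\vartheta\le1$, the map $T_{3^{-\vartheta/2}}$ is an $L_r$ contraction, where $1/r=1/2-\vartheta/4$.

Take $\vartheta=2/q$. Then $r=2s$ and $3^{-\vartheta/2}=\lambda$. ∎

## References

1. R. Aoun, M. Banna and P. Youssef. Matrix Poincaré inequalities and concentration. *Adv. Math.* 371 (2020).
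2. A. S. Bandeira, M. T. Boedihardjo and R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234 (2023).
3. A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982 (2026).
4. A. S. Bandeira, K. Lucca, P. Nizić-Nikolac and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. *Proc. STOC* (2025).
5. A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44 (2016).
6. M. Banna, I.-M. Dabo and F. Merlevède. Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793 (2026).
7. L. Ben Efraim and F. Lust-Piquard. Poincaré type inequalities on the discrete cube and in the CAR algebra. *Probab. Theory Related Fields* 141 (2008).
8. S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press (2013).
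9. T. Brailovskaya and R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* 34 (2024).
10. A. Buchholz. Operator Khintchine inequality in non-commutative probability. *Math. Ann.* 319 (2001).
11. E. Carlen. Trace inequalities and quantum entropy: an introductory course. *Contemp. Math.* 529 (2010).
12. E. Ercan. Lorentzian entropy, subgaussian matrix concentration, and sharp functional inequalities for all matroids. arXiv:2611.00626 (2026).
13. D. Huang and J. A. Tropp. Nonlinear matrix concentration via semigroup methods. *Electron. J. Probab.* 26 (2021).
14. P. Ivanisvili, R. van Handel and A. Volberg. Rademacher type and Enflo type coincide. *Ann. of Math.* 192 (2020).
15. S. Janson, K. Oleszkiewicz and A. Ruciński. Upper tails for subgraph counts in random graphs. *Israel J. Math.* 142 (2004).
16. M. Junge and Q. Zeng. Noncommutative martingale deviation and Poincaré type inequalities with applications. *Probab. Theory Related Fields* 161 (2015).
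17. D. Paulin, L. Mackey and J. A. Tropp. Efron–Stein inequalities for random matrices. *Ann. Probab.* 44 (2016), 3431–3473.
18. D. Petz. A survey of certain trace inequalities. *Banach Center Publ.* 30 (1994).
19. G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206 (1986).
20. G. Pisier and Q. Xu. Non-commutative $L^p$-spaces. *Handbook of the Geometry of Banach Spaces*, Vol. 2 (2003).
21. E. M. Stein. Interpolation of linear operators. *Trans. Amer. Math. Soc.* 83 (1956).
22. M. Talagrand. Regularity of Gaussian processes. *Acta Math.* 159 (1987).
23. M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* 3 (1993).
24. J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8 (2015).
25. J. A. Tropp. Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365 (2026).
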